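\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\test}{\mathrm{test}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short convergence proof for the stochastic preconditioned
Douglas--Rachford splitting method}
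\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dong, Bredies and Sun
that the stochastic relaxed preconditioned Douglas--Rachford method converges
weakly, almost surely, for convex-concave saddle-point problems in Hilbert
spaces. Degenerate preconditioners and variable-dependent over-relaxation are
allowed, as in the original. We make the transitional variables part of the
state and show that the fixed-point residual is square summable in the full
norm, although the method is Fej\'er monotone only in a seminorm. The same
estimate gives the $\mathcal O(1/K)$ ergodic rates for the expected restricted
primal-dual gap and the expected primal error.
\end{abstract}

\paragraph{Key words.} Douglas--Rachford splitting, random block updates,
degenerate preconditioners, almost sure convergence, primal-dual gap.
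\paragraph{MSCodes.} 65K10, 90C25, 47H05, 60G42.

\section{Introduction}

Douglas--Rachford (DR) splitting finds a zero of a sum of two maximal monotone
operators from their separate resolvents \cite{DR,LM,EP}. For a saddle-point
problem with bilinear coupling, one resolvent is a linear system. Bredies and
Sun \cite{BSCC,BS} showed that a few preconditioned steps may replace its exact
solution. The natural metric of the resulting iteration is only positive
semidefinite, and a general theory for such metrics is developed in \cite{BCLN}.

When the dual variable has many blocks, it is attractive to update one random
block at a time. Almost sure convergence of such DR iterations without
preconditioners was proved in \cite{IBCH,CPE}; for related primal-dual methods
see \cite{CERS,AFC,XL}. Dong, Bredies and Sun \cite{DBS} combined random
updates, preconditioning and over-relaxation in a method, called SRPDR, for
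\begin{equation}\label{eq:problem}
\min_{x\in\dom\mF}\ \max_{y\in\dom\mG}\ \mL(x,y),\qquad
\mL(x,y):=\mF(x)+\langle\mK x,y\rangle-\mG(y),\qquad
\mG(y)=\sum_{i=1}^n\mG_i(y_i).
\end{equation}
Here $\mathbb X$ and $\mathbb Y=\prod_{i=1}^n\mathbb Y_i$ are real Hilbert
spaces, $\mK:\mathbb X\to\mathbb Y$ is bounded and linear, and $\mF$, $\mG_i$
are proper, convex and lower semicontinuous. A saddle point is assumed to exist.
Their main result \cite[Theorem 2]{DBS} is the almost sure weak convergence of
the iterates and of the outputs of the proximal steps, which they call
transitional variables. They also prove two ergodic rates
\cite[Theorems 3 and 4]{DBS}.

The difficulty is that the Fej\'er inequality controls only a seminorm. It sees
neither the kernel of the metric nor the transitional variables, and most dual
blocks of both are out of date at any given time. In \cite{DBS}, convergence is
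therefore proved first for an auxiliary, fully updated sequence, using a
subsequence criterion and a Stolz--Ces\`aro lemma. It is then transferred to the
true iterates through the times at which each block was last selected. General
results do not remove this work: the reduction \cite[Theorem 2.14]{BCLN} is
stated for metrics with closed range and discards the unseen variables, and
\cite[Theorem 3.2]{CPE} has one relaxation parameter for all blocks.

Our proof rests on three observations. First, if the transitional variables are
included in the state, SRPDR reads $u^{k+1}=u^k-S_kr^k$, where $S_k$ is a random
diagonal operator and $r^k=u^k-\mT u^k$ is the residual of a fixed map $\mT$.
Second, $r^k$ obeys a contracting recursion whose forcing term is controlled by
the seminorm. Thus $r^k\to0$ \emph{in the full norm}, and Opial's argument
applies directly to all variables at once. Third, the gap is at most a summable
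term plus a linear function of $r^k$, so both rates follow from a bound on the
partial sums of the residuals.

Several ingredients are known. Weighting by inverse probabilities comes from
\cite{IBCH,CPE}, and the weights used here are those of \cite{DBS}. The choice
of a common null set follows \cite[Proposition 2.3]{CPE}, and the uniqueness
argument is Opial's \cite{Op}. The closest precedent for our key estimate,
Lemma~\ref{lem:residual}, is the deterministic residual recursion at the end of
the proof of \cite[Theorem 2.9]{BCLN}. A recursion of this kind for the dual
transitional variable alone occurs in \cite[Lemma 7]{DBS}, where it serves only
the rate. What we add is to run the recursion on the whole enlarged random state
and to base the entire analysis on it.

None of these results is assumed below. We use only the following textbook
facts; see \cite{BC,LT,Wi}.
\begin{itemize}
\item A proper, convex, lower semicontinuous function $h$ is weakly lower
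semicontinuous. Its resolvent $J=(I+\partial h)^{-1}$ is everywhere defined, and
$J$ and $2J-I$ are nonexpansive.
\item A bounded coercive linear operator has a bounded inverse. A bounded
sequence has a weak sequential cluster point, and converges weakly if it has
only one.
\item A nonnegative supermartingale converges almost surely to a finite limit.
A weakly measurable map into a separable Hilbert space is Borel measurable.
\end{itemize}

Section~\ref{sec:framework} sets up the method. Section~\ref{sec:as} proves the
main theorem and Section~\ref{sec:rate} the rates. Section~\ref{sec:conclusion}
concludes, and the Appendix contains the one deterministic calculation.

\section{Preconditioned DR framework with an enlarged state}\label{sec:framework}

Let $\sigma,\tau>0$. Let $N_1\succeq I$ on $\mathbb X$ and
$N_2=\diag[N_{2,1},\dots,N_{2,n}]\succeq I$ on $\mathbb Y$ be bounded and
self-adjoint. From $z=(x,y)$ and $\bar z=(\bar x,\bar y)$, the preconditioned DR
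step computes $\hat z=(\hat x,\hat y)$ and
$\hat t=(\hat x_\test,\hat y_\test)$ by
\begin{equation}\label{PDR}\tag{PDR}
\left\{\begin{aligned}
N_1\hat x+\sigma\mK^*\hat y&=(N_1-I)x+\bar x, &\qquad
\hat x_\test&=(I+\sigma\partial\mF)^{-1}(2\hat x-\bar x),\\
N_2\hat y-\tau\mK\hat x&=(N_2-I)y+\bar y, &
\hat y_\test&=(I+\tau\partial\mG)^{-1}(2\hat y-\bar y),
\end{aligned}\right.
\end{equation}
and returns $(\hat z,\bar z+\hat t-\hat z)$.

We give $\mZ:=\mathbb X\times\mathbb Y$ the inner product
$\frac1\sigma\langle x,x'\rangle+\frac1\tau\langle y,y'\rangle$ and put
\[
h(z):=\mF(x)+\mG(y),\qquad Az:=(\sigma\mK^*y,-\tau\mK x),\qquad
D:=\diag[N_1-I,N_2-I].
\]
In this inner product $A^*=-A$, $D\succeq0$ and
$\partial h=(\sigma\partial\mF,\tau\partial\mG)$. With
$J:=(I+\partial h)^{-1}$, the equations \eqref{PDR} become
\begin{equation}\label{eq:step}
(I+D+A)\hat z=Dz+\bar z,\qquad \hat t=J(2\hat z-\bar z).
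\end{equation}
The operator $I+D+A$ is coercive, so $\hat z$ is well defined. For
$w=(x',y')\in\dom h$ define
\[
\mH(z,w):=\mL(x,y')-\mL(x',y)=h(z)-h(w)+\langle Aw,z-w\rangle .
\]
This function is convex and weakly lower semicontinuous in $z\in\mZ$, and it is
antisymmetric on $\dom h\times\dom h$. The set $\mZ^*$ of saddle points is
therefore characterized by
\begin{equation}\label{eq:saddle}
z^*\in\mZ^*\iff \mH(z^*,w)\le0\ \text{ for all }w\in\dom h
\iff -Az^*\in\partial h(z^*).
\end{equation}

We now append the transitional variable $t=(x_\test,y_\test)$ to the state and
give it weight zero. For $u=(z,\bar z,t)\in\mathbb U:=\mZ^3$ and $w\in\mZ$, set
\[
\mT u:=(\hat z,\ \bar z+\hat t-\hat z,\ \hat t),\qquad \M:=\diag[D,I,0],\qquad
\iota w:=(w,\ w+Aw,\ w),\qquad \mathbb F:=\iota\mZ^* .
\]
For a positive semidefinite operator $W$ we write
$\langle u,v\rangle_W=\langle Wu,v\rangle$ and
$\|u\|_W^2=\langle u,u\rangle_W$. A norm without subscript is the full Hilbert
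norm.

The next proposition holds all that we need about $\mT$. It is essentially known
from \cite{BSCC,BS}; in particular, (iii) is \cite[Lemma 2.2]{BS}. A complete
proof is in the Appendix.

\begin{proposition}\label{prop:T}
Let $u,u'\in\mathbb U$, $r:=u-\mT u$ and $w\in\dom h$. Then
\begin{itemize}
\item[\emph{(i)}] every point of $\mathbb F$ is a fixed point of $\mT$;
\item[\emph{(ii)}] $\|\mT u-\mT u'\|\le2\|u-u'\|_\M$;
\item[\emph{(iii)}] $\mH(\hat t,w)+\|r\|_\M^2\le\langle r,u-\iota w\rangle_\M$.
\end{itemize}
\end{proposition}

\subsection{The SRPDR method as a random diagonal step}

Let $i_0,i_1,\dots$ be independent random indices, each equal to
$i\in\{1,\dots,n\}$ with probability $p_i>0$. Let $\chi_{k,i}$ be the indicator
of $\{i_k=i\}$. Let $\rho_k,\rho_{k,x},\rho_{k,y}$ be nondecreasing sequences in
an interval $[\rho_l,\rho_u]\subset(0,2)$. Starting from any point
$u^0\in\mathbb U$, the method of \cite{DBS} is
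\begin{equation}\label{SRPDR}\tag{SRPDR}
\left\{\begin{aligned}
x^{k+1}&=x^k+\rho_k(\hat x^k-x^k), &\quad
y_i^{k+1}&=y_i^k+\chi_{k,i}\,\rho_k(\hat y_i^k-y_i^k),\\
\bar x^{k+1}&=\bar x^k+\rho_{k,x}(\hat x^k_\test-\hat x^k), &
\bar y_i^{k+1}&=\bar y_i^k+\chi_{k,i}\,\rho_{k,y}(\hat y^k_{\test,i}-\hat y_i^k),\\
x_\test^{k+1}&=\hat x_\test^k, &
y_{\test,i}^{k+1}&=y_{\test,i}^k+\chi_{k,i}(\hat y^k_{\test,i}-y^k_{\test,i}).
\end{aligned}\right.
\end{equation}
The hatted quantities come from applying \eqref{PDR} to
$u^k=(z^k,\bar z^k,t^k)$. (In \cite{DBS}, $\hat y^k$ is eliminated from the
linear system, so that only its selected block is computed.) The value
$x^0_\test$ does not affect later iterates. In our notation \eqref{SRPDR} is
\begin{equation}\label{eq:iteration}
u^{k+1}=u^k-S_kr^k,\qquad r^k:=u^k-\mT u^k,
\end{equation}
where $S_k$ multiplies the blocks
$x,\ y_i,\ \bar x,\ \bar y_i,\ x_\test,\ y_{\test,i}$ by the respective factors
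\[
\rho_k,\quad \chi_{k,i}\rho_k,\quad \rho_{k,x},\quad \chi_{k,i}\rho_{k,y},\quad
1,\quad \chi_{k,i}.
\]

Put $\eps:=\min\{\rho_l,2-\rho_u\}\in(0,1]$, $\theta:=\eps\min_ip_i$ and
$\Gamma_k:=(\E S_k)^{-1}$. Each factor of $S_k$ lies in $[\eps,2-\eps]$ with
probability at least $\min_ip_i$ and is zero otherwise. Hence, block by block,
\begin{equation}\label{eq:S}
S_k^2\preceq(2-\eps)S_k,\qquad
\E\big[(I-S_k)^2\big]\preceq(1-\theta)I,\qquad
\tfrac12I\preceq\Gamma_{k+1}\preceq\Gamma_k\preceq\theta^{-1}I .
\end{equation}
Since $N_2$ is block diagonal, $S_k$, $\Gamma_k$ and $\M$ commute. We write
$\E^k$ for the conditional expectation given $i_0,\dots,i_{k-1}$. These indices
determine $u^k$ and are independent of $S_k$. In particular $u^k$ takes finitely
many values, so no question of integrability arises.

\section{Almost sure convergence of SRPDR}\label{sec:as}

For $u^*=\iota z^*\in\mathbb F$ define
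\[
V_k=V_k(u^*):=\|u^k-u^*\|^2_{\M\Gamma_k},\qquad
a_k:=\langle r^k,u^k-u^*\rangle_\M .
\]
Proposition~\ref{prop:T}(iii) and $\mH(\cdot,z^*)\ge0$ give the first inequality
below. Parts (i) and (ii), with $\Gamma_k\succeq\frac12I$, give the second:
\begin{equation}\label{eq:basic}
\|r^k\|_\M^2\le a_k,\qquad
\|u^k-u^*\|=\|r^k+\mT u^k-\mT u^*\|\le\|r^k\|+\sqrt{8V_k}.
\end{equation}
We start with the usual Fej\'er inequality in the seminorm.

\begin{lemma}\label{lem:fejer}
We have $\E^kV_{k+1}\le V_k-\eps a_k$. Consequently $(V_k)$ is a nonnegative
supermartingale and $\sum_k\E a_k\le V_0/\eps$.
\end{lemma}

\begin{proof}
By $\Gamma_{k+1}\preceq\Gamma_k$ and \eqref{eq:iteration},
\[
V_{k+1}\le V_k-2\langle\Gamma_kS_kr^k,u^k-u^*\rangle_\M
+\langle\Gamma_kS_k^2r^k,r^k\rangle_\M .
\]
Using $S_k^2\preceq(2-\eps)S_k$, $\E^k[\Gamma_kS_k]=I$ and \eqref{eq:basic}, we
get
$\E^kV_{k+1}\le V_k-2a_k+(2-\eps)\|r^k\|_\M^2\le V_k-\eps a_k$.
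Now take expectations and sum.
\end{proof}

The next lemma passes from the seminorm to the full norm.

\begin{lemma}\label{lem:residual}
We have
\[
\sum_{k=0}^\infty\E\|r^k\|^2\le R^2:=\frac2\theta\|r^0\|^2
+\frac{64V_0}{\eps\theta^2}.
\]
In particular, $\|r^k\|\to0$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:iteration},
\[
r^{k+1}=(I-S_k)r^k+(\mT u^k-\mT u^{k+1}).
\]
Let $q:=1-\theta/2$, so that $1-\theta\le q^2$. By \eqref{eq:S},
Proposition~\ref{prop:T}(ii) and \eqref{eq:basic},
\[
\E^k\|(I-S_k)r^k\|^2\le q^2\|r^k\|^2,\qquad
\|\mT u^k-\mT u^{k+1}\|^2\le4\|S_kr^k\|_\M^2\le16a_k .
\]
The convexity inequality $\|f+g\|^2\le\|f\|^2/q+\|g\|^2/(1-q)$ now yields
\[
\E\|r^{k+1}\|^2\le q\,\E\|r^k\|^2+\frac{32}\theta\,\E a_k .
\]
Summing over $k<K$ and using Lemma~\ref{lem:fejer} gives
$(1-q)\sum_{k\le K}\E\|r^k\|^2\le\|r^0\|^2+32V_0/(\eps\theta)$ for all $K$. This
is the stated bound, and it implies $\sum_k\|r^k\|^2<\infty$ almost surely.
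\end{proof}

We can now prove \cite[Theorem 2]{DBS}.

\begin{theorem}\label{thm:as}
There is a $\mZ^*$-valued random variable $z^{**}=(x^{**},y^{**})$ such that the
iterates of \eqref{SRPDR} satisfy $u^k\rightharpoonup\iota z^{**}$ almost
surely. That is,
\[
(x^k,y^k)\rightharpoonup z^{**},\qquad
(\bar x^k,\bar y^k)\rightharpoonup
(x^{**}+\sigma\mK^*y^{**},\ y^{**}-\tau\mK x^{**}),\qquad
(x^k_\test,y^k_\test)\rightharpoonup z^{**}.
\]
The limit of $(x^k,y^k,\bar x^k,\bar y^k)$ is a fixed point of the
preconditioned DR step, and hence of all its relaxations.
\end{theorem}

\begin{proof}
\emph{The null set.} Let $\mathbb U_0$ be the closed linear span of one point of
$\mathbb F$ and the countably many values of $u^0,u^1,\dots$. It is separable
and weakly closed. By Lemmas~\ref{lem:fejer} and~\ref{lem:residual}, there is an
event of probability one on which $r^k\to0$ and $V_k(u^*)$ converges for all
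$u^*$ in a fixed countable dense subset of $\mathbb F\cap\mathbb U_0$. Fix an
outcome in this event. The functions $V_k(\cdot)^{1/2}$ have the common
Lipschitz constant $(\|\M\|/\theta)^{1/2}$, so $V_k(u^*)$ converges for every
$u^*\in\mathbb F\cap\mathbb U_0$. By \eqref{eq:basic}, $(u^k)$ is bounded.

\emph{Cluster points lie in $\mathbb F$.} Let
$u^{k_j}\rightharpoonup u'=(z',\bar z',t')$. Since $r^k\to0$, also
$\mT u^{k_j}\rightharpoonup u'$, so $\hat z^{k_j}\rightharpoonup z'$ and
$\hat t^{k_j}\rightharpoonup t'$. The second component of $r^k$ is
$\hat z^k-\hat t^k$, whence $t'=z'$. The weak limit of the linear equation in
\eqref{eq:step} is $\bar z'=z'+Az'$. Thus $u'=\iota z'$. For every
$w\in\dom h$, Proposition~\ref{prop:T}(iii) gives
\[
\mH(z',w)\le\liminf_j\mH(\hat t^{k_j},w)
\le\lim_j\langle r^{k_j},u^{k_j}-\iota w\rangle_\M=0 .
\]
By \eqref{eq:saddle}, $u'\in\mathbb F\cap\mathbb U_0$.

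\emph{There is only one cluster point.} If $u'$ and $u''$ are cluster points,
then
\[
V_k(u')-V_k(u'')=\langle2u^k-u'-u'',\,\M\Gamma_k(u''-u')\rangle
\]
converges. By \eqref{eq:S}, the finitely many factors of $\Gamma_k$ converge, so
$\Gamma_k\to\Gamma\succeq\frac12I$ in operator norm. Along the two subsequences
the limit is $-\|u'-u''\|^2_{\M\Gamma}$ and $\|u'-u''\|^2_{\M\Gamma}$,
respectively. Hence $\|u'-u''\|_\M=0$, and Proposition~\ref{prop:T}(i), (ii)
give $u'=\mT u'=\mT u''=u''$.

So $u^k$ converges weakly to a point of $\mathbb F\cap\mathbb U_0$, which is
fixed by $\mT$. On the exceptional null set, define the limit to be any fixed
element of $\mathbb F\cap\mathbb U_0$. The limit is then weakly measurable with
values in the separable space $\mathbb U_0$, and so it is a random variable.
\end{proof}

Table~\ref{tb:compare} lists the parts of the original analysis that the
residual estimate replaces. Its last two rows concern the next section.

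\begin{table}[ht]
\caption{The original analysis and the present one}\label{tb:compare}
\centering\small
\begin{tabular}{lll}
\toprule
Difficulty & Treatment in \cite{DBS} & Treatment here\\
\midrule
Kernel of the metric & subsequence criterion, Stolz--Ces\`aro
 & Lemma~\ref{lem:residual}\\
Blocks that are not updated & auxiliary sequence, last selection times
 & Lemma~\ref{lem:residual}\\
Moments of $y_\test^k$ & separate five-part estimate
 & Lemma~\ref{lem:residual}\\
Supremum inside the expectation & two further auxiliary sequences
 & Lemma~\ref{lem:sums}\\
\bottomrule
\end{tabular}
\end{table}

\section{Sublinear convergence of SRPDR for the gap and the primal error}
\label{sec:rate}

Fix $z^*=(x^*,y^*)\in\mZ^*$, and let $V_k$, $a_k$ and $R$ refer to
$u^*=\iota z^*$. For a nonempty bounded set $\mathbb B\subset\dom h$, the
restricted primal-dual gap is
$\mathfrak G_{\mathbb B}(z):=\sup_{w\in\mathbb B}\mH(z,w)$. In \cite{AFC,DBS}
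its expectation is estimated with the auxiliary sequences of \cite{NJLS}. We use
instead the standard orthogonality of martingale differences, which shows that
the residuals have bounded partial sums. Write
$\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$.

\begin{lemma}\label{lem:sums}
For all $0\le m\le l$, we have
$\big\|\sum_{k=m}^lr^k\big\|_{L^2}\le11R/\theta$.
\end{lemma}

\begin{proof}
Let $v^k:=u^k-u^*$ and $\eta^k:=(I-\Gamma_kS_k)r^k$. By \eqref{eq:iteration},
$r^k=\Gamma_k(v^k-v^{k+1})+\eta^k$, so
\[
\sum_{k=m}^lr^k=\Gamma_mv^m-\Gamma_lv^{l+1}
-\sum_{k=m+1}^l(\Gamma_{k-1}-\Gamma_k)v^k+\sum_{k=m}^l\eta^k .
\]
By \eqref{eq:basic} and Lemmas~\ref{lem:fejer} and~\ref{lem:residual},
$\|v^k\|_{L^2}\le R+\sqrt{8V_0}\le2R$. We have $\|\Gamma_k\|\le1/\theta$. Also
$\sum_k\|\Gamma_{k-1}-\Gamma_k\|\le3/\theta$, because each of the three monotone
relaxation sequences contributes a telescoping sum of at most $1/\theta$. The
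terms containing $v$ therefore have total $L^2$ norm at most $10R/\theta$.

Since $\E^k\eta^k=0$ and $\eta^k$ is determined by $i_0,\dots,i_k$, the $\eta^k$
are orthogonal in $L^2$. The factors of $\Gamma_kS_k$ are $0$, $1$ or $1/p_i$,
so $\|\eta^k\|\le\|r^k\|/\theta$. By Lemma~\ref{lem:residual}, the last sum has
$L^2$ norm at most $R/\theta$.
\end{proof}

The Bregman distance $\beta:=\mH(\cdot,z^*)$ splits as
$\beta(z)=\beta_0(x)+\sum_{i=1}^n\beta_i(y_i)$, where by \eqref{eq:saddle}
\begin{align*}
\beta_0(x)&:=\mF(x)-\mF(x^*)+\langle\mK^*y^*,x-x^*\rangle\ge0,\\
\beta_i(y_i)&:=\mG_i(y_i)-\mG_i(y_i^*)-\langle(\mK x^*)_i,y_i-y_i^*\rangle\ge0 .
\end{align*}
Following the weighting of function values in \cite{CERS,AFC,DBS}, put
$\beta_p(z):=\beta_0(x)+\sum_{i=1}^n\beta_i(y_i)/p_i$. Finally, define the
bounded linear map $\Phi:\mZ\to\mathbb U$ by $\Phi v:=(Dv,\ v+Av,\ -Av)$.

\begin{theorem}\label{thm:gap}
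Let $t^0=(x^0_\test,y^0_\test)\in\dom h$. For $m,K\ge0$ let
$t_{m,K}:=\frac1{K+1}\sum_{k=m}^{m+K}t^k$. Then
\[
\E\,\mathfrak G_{\mathbb B}(t_{m,K})\le\frac{C_{\mathbb B}}{K+1},\qquad
C_{\mathbb B}:=\frac{V_0}\eps+\beta_p(t^0)
+\frac{11R}\theta\sup_{w\in\mathbb B}\|\Phi(z^*-w)\| .
\]
The choice $\mathbb B=\{z^*\}$ gives the same rate for the Bregman distance.
\end{theorem}

\begin{proof}
Since $\dom h$ is a product set and $\hat t^k\in\dom h$, every $t^k$ lies in
$\dom h$. Put
\[
b_k:=a_k-\beta(\hat t^k)+\beta(t^k).
\]
Proposition~\ref{prop:T}(iii) with $w=z^*$ shows that $b_k\ge0$. The last row of
\eqref{SRPDR} gives
$\E^k\beta_p(t^{k+1})=\beta_p(t^k)+\beta(\hat t^k)-\beta(t^k)$. Telescoping,
$\beta_p\ge0$ and Lemma~\ref{lem:fejer} yield
\begin{equation}\label{eq:b}
\sum_{k=0}^\infty\E b_k\le V_0/\eps+\beta_p(t^0).
\end{equation}

Let $w\in\dom h$. On $\dom h$, the difference $\mH(\cdot,w)-\beta$ equals
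$\langle A(w-z^*),\cdot\rangle$ plus a constant. Moreover, $t^k-\hat t^k$ is the
third component of $r^k$. Hence, by Proposition~\ref{prop:T}(iii),
\begin{align*}
\mH(t^k,w)&=\mH(\hat t^k,w)+\beta(t^k)-\beta(\hat t^k)
+\langle A(w-z^*),t^k-\hat t^k\rangle\\
&\le b_k+\langle r^k,\iota(z^*-w)\rangle_\M+\langle A(w-z^*),t^k-\hat t^k\rangle
=b_k+\langle r^k,\Phi(z^*-w)\rangle .
\end{align*}
By convexity and the Cauchy--Schwarz inequality, for every outcome,
\[
(K+1)\,\mathfrak G_{\mathbb B}(t_{m,K})\le\sum_{k=m}^{m+K}b_k
+\Big\|\sum_{k=m}^{m+K}r^k\Big\|\,\sup_{w\in\mathbb B}\|\Phi(z^*-w)\| .
\]
Take expectations and apply \eqref{eq:b} and Lemma~\ref{lem:sums}.
\end{proof}

This is the rate of \cite[Theorem 3]{DBS}, whether the average starts at $m=0$
or at $m=1$. Our explicit constant differs from the one given there. It grows
linearly rather than quadratically with the radius of $\mathbb B$, but we do not
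claim that it is smaller for all data. The rate of \cite[Theorem 4]{DBS} is a
special case, and needs none of the conditions on $y^0$, $\bar x^0$, $\bar y^0$
imposed there.

\begin{corollary}
Let $t^0\in\dom h$, let the conjugate $\mG^*$ be Lipschitz continuous, and put
$\mathcal P(x):=\mF(x)+\mG^*(\mK x)$. Then $\mathbb B:=\{x^*\}\times\dom\mG$ is
bounded, and the primal part $x_{m,K}$ of $t_{m,K}$ satisfies
\[
\E\big[\mathcal P(x_{m,K})-\mathcal P(x^*)\big]\le\frac{C_{\mathbb B}}{K+1}.
\]
\end{corollary}

\begin{proof}
If $\mG^*$ is $\ell$-Lipschitz, then
$\mG(y)\ge\langle y,v\rangle-\mG^*(0)-\ell\|v\|$ for all $v\in\mathbb Y$. This
forces $\|y\|\le\ell$ on $\dom\mG$. For $(x,y)\in\dom h$ we have
$\mathfrak G_{\mathbb B}(x,y)=\mathcal P(x)-\mL(x^*,y)
\ge\mathcal P(x)-\mathcal P(x^*)$. Now apply Theorem~\ref{thm:gap}.
\end{proof}

\begin{remark}
We used only that the vectors $(\chi_{k,1},\dots,\chi_{k,n})\in\{0,1\}^n$,
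$k\ge0$, are independent with $\E\chi_{k,i}=p_i>0$. All results therefore hold,
with the same proofs, when a random set of dual blocks is updated in each step.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A degenerate metric and out-of-date transitional variables pose the same
problem: both are components of the state with weight zero. One recursion for
the residual controls all such components. Together with the usual Fej\'er
inequality, it proves the almost sure convergence theorem of \cite{DBS} in
arbitrary real Hilbert spaces, and it also yields the two ergodic rates. We have
not discussed the separate variant of the method for quadratic $\mF$
\cite[Section 5]{DBS}.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
(i) Let $u=\iota z^*$ with $z^*\in\mZ^*$. Then \eqref{eq:step} gives
$\hat z=z^*$, and $\hat t=J(z^*-Az^*)=z^*$ by \eqref{eq:saddle}. Hence
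$\mT u=u$.

(ii) The vector $c:=2\hat z-\bar z$ depends linearly on $u$. By
\eqref{eq:step} and $\langle A\hat z,\hat z\rangle=0$,
\[
\|c\|^2=\|\bar z\|^2+4\langle\hat z-\bar z,\hat z\rangle
=\|\bar z\|^2+4\langle z-\hat z,\hat z\rangle_D
=\|u\|_\M^2-\|z-2\hat z\|_D^2\le\|u\|_\M^2 .
\]
Thus $u\mapsto c$ and $u\mapsto\bar z$ are both $1$-Lipschitz from
$\|\cdot\|_\M$ to $\|\cdot\|$. Since $J$ and $2J-I$ are nonexpansive, the same
is true of each component of
\[
\mT u=\Big(\tfrac12(\bar z+c),\ \tfrac12\big(\bar z+(2J-I)c\big),\ Jc\Big).
\]
This proves (ii), even with $\sqrt3$ in place of $2$.

(iii) Put $g:=D(z-\hat z)$, $e:=\hat z-\hat t$ and $d:=\hat z-w$. Then
$\M r=(g,e,0)$ and $\hat t-w=d-e$. By \eqref{eq:step},
\[
\bar z=\hat z+A\hat z-g,\qquad
e+g-A\hat z=2\hat z-\bar z-\hat t\in\partial h(\hat t).
\]
The subgradient inequality and $\langle Ad,d\rangle=0$ give
\[
\mH(\hat t,w)\le\langle e+g-Ad,\ d-e\rangle
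=\langle g,d\rangle+\langle e,\ d+Ad-g-e\rangle .
\]
The first two components of $\mT u-\iota w$ are $d$ and
$\bar z-e-w-Aw=d+Ad-g-e$. The right-hand side is therefore
$\langle r,\mT u-\iota w\rangle_\M=\langle r,u-\iota w\rangle_\M-\|r\|_\M^2$.
\end{proof}

\end{document}
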